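\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Mixing Complexity and Shattering with Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moshkovitz and Tishby proved that a mixing hypothesis class $\cH$ shatters $\Omega(\log|\cH|)$ examples.
We study the best constant in this bound and find that it depends on the number of labels.
With $Q$ equally frequent labels, every mixing class realizes all labelings of a random sample of size $(1-o(1))\log_\lambda|\cH|$, where $\lambda=(Q-1)^2+1$.
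Whenever $Q-1$ is a prime power, we construct mixing classes showing that the base cannot be lowered below $(Q-1)^2$.
On random samples, mixing guarantees the counting bound $\log_Q|\cH|$ for two labels and for no larger number.
For two labels with frequencies $p\le 1/2$ and $1-p$ we obtain the base $1/p$, which is optimal whenever $1/p$ is a prime power.
\end{abstract}

\section{Introduction}
A hypothesis class is \emph{mixing} if the edges of its hypothesis--example graph are spread as evenly as those of a random graph.
Such classes are hard to learn with bounded memory \citep{mm17,raz17,grt18}.
\citet{mt17} turned this property into a measure, the \emph{mixing complexity} $MC(\cH)$, and proposed it as a way to interpret the experiments of \citet{zhang17}, in which neural networks fit randomly relabeled training sets.
In Section~8.1 of their paper they show that a mixing class has VC-dimension $\Omega(\log|\cH|)$.
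In other words, up to a constant factor, it fits arbitrary labels on as many examples as its size permits.

In this paper we ask whether that constant factor can be removed.
We allow any number $Q$ of labels, since the experiments in question use $10$ or $1000$.
We also allow unequal label frequencies, as \citet{mt17} suggest in a footnote.
A set of $k$ examples is \emph{shattered} if all its $Q^k$ labelings are realized, so counting gives $k\le\log_Q|\cH|$.
A random class with equally frequent labels nearly attains this bound, and it is natural to expect the same of every mixing class.

The usual arguments stop at half of the counting bound.
For two labels, the proof of \citet{mt17} gives about $\frac13\log_2|\cH|$.
\citet{gkm12} obtain about $\frac12\log_2|\cH|$ for nearly orthogonal classes.
They also treat larger alphabets, for weaker notions of shattering.
\citet{msw22} meet the same barrier of $\frac12$ for Paley graphs.
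For general $Q$, the second moment computation behind the leftover hash lemma \citep{ill89}, followed by a union bound, gives about $\frac12\log_Q|\cH|$.
Nearly optimal bounds are known for \emph{linear} hashing \citep{admpt99,dd24,jkz25}, where the proofs use structure that a mixing class need not have.

Our first result is a lower bound for all classes.
Let $\pi$ be the vector of label frequencies, and put
$$P=\frac1{\min_a\pi_a},\qquad \lambda=1+(Q-1)(P-1).$$
Thus $\lambda=(Q-1)^2+1$ for equally frequent labels, and $\lambda=1/p$ for two labels with frequencies $p\le1/2$ and $1-p$.
A mixing class has $MC(\cH)^2=\Omega(|\cH|)$.

\begin{theorem}\label{thm:lower}
There is a constant $C$, depending only on $P$, with the following property.
Suppose that $M=MC(\cH)\ge C$ and
$$1\le k\le \log_\lambda M^2-\begin{cases}C\log\log M&\text{if }Q\ge3,\\ C\sqrt{\log M}&\text{if }Q=2.\end{cases}$$
Then $\cH$ shatters $k$ independent uniform examples with probability at least $1-1/\log M$.
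\end{theorem}

Our second result shows that the quadratic growth of $\lambda$ cannot be avoided.

\begin{theorem}\label{thm:examples}
Let $q$ be a prime power and let $s\ge1$.
In each of the following settings there is a class with $|\cH|=q^s$ and $MC(\cH)^2\ge4|\cH|$ that has the stated property.
\begin{itemize}
\item[(a)] With $Q=q+1$ equally frequent labels: $k$ random examples are shattered with probability at most $|\cH|/(Q-1)^{2k}$.
\item[(b)] With any number $Q\ge q+2$ of equally frequent labels: no set of more than $\log_{q^2}|\cH|$ examples is shattered.
\item[(c)] With two labels of frequencies $1/q$ and $1-1/q$: no set of more than $\log_q|\cH|$ examples is shattered.
\end{itemize}
\end{theorem}

Part (c) is the familiar point--hyperplane class (see, e.g., \citealp{amy17}).
We include it because it matches the base in Theorem~\ref{thm:lower} exactly.

To compare the bounds for equally frequent labels, let $\gamma(Q)$ be the infimum of the bases $\gamma$ such that, in every family of mixing classes, a random sample of size $\lfloor\log_\gamma|\cH|\rfloor$ is shattered with probability tending to $1$.
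The two theorems give
$$(Q-1)^2\le\gamma(Q)\le(Q-1)^2+1\qquad\text{when $Q-1$ is a prime power.}$$
\begin{center}
\begin{tabular}{lcccc}
number of labels $Q$ & 2 & 3 & 4 & 10\\ \hline
lower bound on $\gamma(Q)$ by counting & 2 & 3 & 4 & 10\\
lower bound by Theorem~\ref{thm:examples} & 2 & 4 & 9 & 81\\
upper bound by Theorem~\ref{thm:lower} & 2 & 5 & 10 & 82\\
upper bound by the second moment & 4 & 9 & 16 & 100
\end{tabular}
\end{center}
Taking the largest prime power $q\le Q-1$ shows that $\gamma(Q)>Q$ for every $Q\ge3$.
Taking the largest prime power $q\le Q-2$ in part (b) shows that, as $Q$ grows, the largest shattered set of a mixing class can have size only $(\frac12+o(1))\log_Q|\cH|$.

\subsection{Paper overview}
Section~\ref{sec:prelim} fixes the definitions.
In Section~\ref{sec:examples} we build the classes of Theorem~\ref{thm:examples}.
Sections~\ref{sec:moments} and~\ref{sec:staircases} prepare two tools: a second moment bound for mixing classes, and a coloring bound for graphs whose vertices are sets.
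In Section~\ref{sec:main} we combine them to prove Theorem~\ref{thm:lower}.
Section~\ref{sec:conclusions} lists the gaps that remain.

\section{Preliminaries}\label{sec:prelim}
\subsection{Mixing with Several Labels}
A hypothesis class $\cH$ is a set of functions from a finite domain $\cX$ to $[Q]=\{1,\dots,Q\}$, where $Q\ge2$.
Random hypotheses and random examples are uniform, $\|\varphi\|^2=\E_h\varphi(h)^2$ for $\varphi:\cH\to\R$, and $\log$ is to base $2$.
We fix a probability vector $\pi$ on $[Q]$ with positive entries.
For $S\subseteq\cX$ and $T\subseteq\cH$, let $e_a(S,T)$ count the pairs $(x,h)\in S\times T$ with $h(x)=a$.

\begin{definition}[mixing complexity]
The class $\cH$ is \emph{$\mathrm d$-mixing} with label frequencies $\pi$ if
$$\big|e_a(S,T)-\pi_a|S||T|\big|\le\mathrm d\sqrt{|S||T|}$$
for all $a$, $S$ and $T$.
With the least such $\mathrm d$, we set $MC(\cH)=\sqrt{|\cH||\cX|}/\mathrm d$.
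A family of classes is \emph{mixing} if $MC(\cH)=\Omega(\sqrt{|\cH|})$.
\end{definition}

For $\pi=(\frac12,\frac12)$ this is the definition of \citet{mt17}.

\subsection{A Weighted Norm}
Put $\rho=P-1$ and $\psi_a(b)=\one[a=b]/\pi_a-1$.
Note that $\rho\ge1$ and $2\le Q\le P\le\lambda$.
The function $\psi_a(b)$ is symmetric in $a$ and $b$, has mean zero under $\pi$ in each argument, and satisfies
\begin{equation}\label{eq:psi}
|\psi_a(b)|\le\rho,\qquad \E_{b\sim\pi}\psi_a(b)^2=\frac1{\pi_a}-1\le\rho .
\end{equation}
For every $g:[Q]\to\R$ we have
\begin{equation}\label{eq:reproduce}
g(a)=\E_{b\sim\pi}\big[(1+\psi_a(b))\,g(b)\big].
\end{equation}

Let $I$ be a finite set and give $[Q]^I$ the measure $\pi^I$.
Every $g:[Q]^I\to\R$ has a unique decomposition $g=\sum_{A\subseteq I}g^{=A}$ in which $g^{=A}$ depends only on the coordinates in $A$ and has mean zero in each of them, and the terms are orthogonal \citep{es81}.
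Define
$$Kg=\sum_{A\subseteq I}\rho^{|A|}g^{=A},\qquad \langle g,g'\rangle_*=\E[g\cdot Kg'],\qquad\|g\|_*^2=\langle g,g\rangle_* .$$
This is an inner product, and orthogonality gives
\begin{equation}\label{eq:K}
\E(Kg)^2\le\rho^{|I|}\,\|g\|_*^2 .
\end{equation}
When $I$ is empty, $g$ is a number and $\|g\|_*=|g|$.

\section{Mixing Classes that Shatter Few Examples}\label{sec:examples}
In this section we prove Theorem~\ref{thm:examples}.
A hypothesis will be a point of $\F_q^s$.
An example will map this point to the plane $\F_q^2$ and report only the direction of the image.
Each label then imposes one linear equation, but the equation varies with the label inside a two-dimensional space.
With $k$ examples there are $2k$ dimensions in which to look for a contradiction, so one appears as soon as $2k>s$.

Call $\cH$ \emph{pairwise independent} if, for all distinct $h,h'$ and a random $x$, the labels $h(x)$ and $h'(x)$ are independent with law $\pi$.
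The following is a standard observation.

\begin{claim}\label{clm:pairwise}
A pairwise independent class has $MC(\cH)^2\ge4|\cH|$.
\end{claim}
\begin{proof}
Let $Y(x)=\sum_{h\in T}(\one[h(x)=a]-\pi_a)$.
Then $\E Y^2=\pi_a(1-\pi_a)|T|\le|T|/4$.
By Cauchy--Schwarz, $|\sum_{x\in S}Y(x)|\le\frac12\sqrt{|S||\cX||T|}$.
Hence $\cH$ is $\frac12\sqrt{|\cX|}$-mixing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
In all three parts the hypotheses are indexed by $h\in\F_q^s$.
A uniformly random affine map takes independent uniform values at two distinct points, and so does a uniformly random function.
Each class below will therefore be pairwise independent once a single label is seen to have law $\pi$, and Claim~\ref{clm:pairwise} will apply.

(a) The labels are the $q+1$ lines through the origin of $\F_q^2$.
The examples are all pairs $x=(L,\omega)$, where $L:\F_q^s\to\F_q^2$ is affine and $\omega$ is any function from $\F_q^s$ to the labels.
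Let $h(x)$ be the line through $L(h)$ if $L(h)\ne0$, and let it be $\omega(h)$ otherwise.
Each label has probability
$$\frac{q-1}{q^2}+\frac1{q^2(q+1)}=\frac1{q+1}.$$
In both cases the point $L(h)$ lies on the line $h(x)$.

Draw $k$ examples and write their affine maps as $L_i(h)=W_ih+t_i$.
The space
$$U=\Big\{(\mu_1,\dots,\mu_k)\in(\F_q^2)^k:\ \sum_i\mu_i^{\top}W_i=0\Big\}$$
has dimension at least $2k-s$ and is independent of the uniform vector $(t_1,\dots,t_k)$.
So, except with probability at most $q^{s-2k}$, some $\mu\in U$ has $\sum_i\mu_i^\top t_i\ne0$.
For each $i$ choose a line $b_i$ on which $\mu_i^\top$ vanishes.
A hypothesis with the labels $b_1,\dots,b_k$ would satisfy
$$0=\sum_i\mu_i^\top L_i(h)=\sum_i\mu_i^\top t_i\ne0 .$$
Thus this labeling is not realized.

(b) Identify $q+1$ of the labels with the lines through the origin.
We choose a map $\Gamma:\F_q^2\times[Q]\to[Q]$ under which every label has exactly $q^2$ preimages, and the preimages of each line $b$ lie in $(b\setminus\{0\})\times[Q]$.
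This is possible because these $q+1$ sets are disjoint and each has $(q-1)Q\ge(q-1)(q+2)\ge q^2$ elements.
The $(Q-q-1)q^2$ unused elements are divided equally among the other labels.
The examples are all pairs $x=(L,\omega)$ with $L$ as before and $\omega:\F_q^s\to[Q]$, and we set $h(x)=\Gamma(L(h),\omega(h))$.
Each label has probability $1/Q$.

Take any $k>s/2$ examples.
There is a nonzero $\mu\in U$, and $\sum_i\mu_i^\top L_i(h)$ equals a constant $\kappa$ for all $h$.
If $\kappa\ne0$, the labeling from part (a) is not realized.
If $\kappa=0$, pick $i$ with $\mu_i\neq0$ and replace $b_i$ in that labeling by a different line.
For a hypothesis with the new labels, $L_i(h)$ is a nonzero point of the new line, so $\mu_i^\top L_i(h)\ne0$.
All other terms of the sum vanish, which contradicts $\kappa=0$.

(c) The examples are the affine maps $L:\F_q^s\to\F_q$, and the label records whether $L(h)=0$.
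Any $k>s$ examples have a nontrivial linear combination $\sum_i\mu_iL_i$ that equals a constant $\kappa$.
If $\kappa\ne0$, they cannot all vanish at $h$.
If $\kappa=0$ and $\mu_i\ne0$, then $L_i$ cannot be the only one that does not vanish.
\end{proof}

\section{From Edge Counts to Second Moments}\label{sec:moments}
In this section we convert mixing into the one property that the lower bound uses.
We say that $\cH$ is \emph{$N$-spread} if, for every label $a$ and every $\varphi:\cH\to\R$,
\begin{equation}\label{eq:spread}
\E_x\Big(\E_h\big[\varphi(h)\,\psi_a(h(x))\big]\Big)^2\le\frac{\|\varphi\|^2}N .
\end{equation}
The next claim is a version of the converse to the expander mixing lemma \citep{bn04,bl06}.
We prove the form that we need.

\begin{claim}\label{clm:spread}
If $M=MC(\cH)\ge10$, then $\cH$ is $N$-spread with $N=\big(M/(6P\ln M)\big)^2$.
\end{claim}
\begin{proof}
We use the following fact twice.
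If $0\le Y\le1$, $\delta\le1$ and $\Pr[Y>z]\le\delta/z$ for all $z>0$, then integrating the tail gives $\E Y\le\delta\ln(e/\delta)$.

Let $J(h,x)=\one[h(x)=a]-\pi_a$, and put $\delta=2/M^2$ and $\delta'=\delta\ln(e/\delta)\le1/2$.
For a set $S\subseteq\cX$ of density $\sigma>0$, let $D_S(h)=\sigma^{-1/2}\E_x[\one_S(x)J(h,x)]$, so that $|D_S|\le1$.
Applying the mixing property to $S$ and $T=\{D_S>\theta\}$ gives $\Pr[D_S>\theta]\le(M\theta)^{-2}$.
The same holds for $-D_S$.
Hence $\|D_S\|^2\le\delta'$.

Now let $\|\varphi\|=1$ and $Z(x)=\E_h[\varphi(h)J(h,x)]$, so that $|Z|\le1$.
If $S=\{Z>\theta\}$ has density $\sigma>0$, then
$$\theta\sigma\le\sqrt\sigma\,\E_h[\varphi D_S]\le\sqrt{\sigma\delta'},$$
and so $\sigma\le\delta'/\theta^2$.
The same holds for $-Z$.
Hence
$$\E Z^2\le2\delta'\ln\frac e{2\delta'}\le2\delta\ln^2\frac e\delta\le\frac{36\ln^2M}{M^2}.$$
It remains to note that $\psi_a(h(x))=J(h,x)/\pi_a$.
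\end{proof}

For independent examples $x_1,\dots,x_k$ and a labeling $b\in[Q]^k$, define
$$f(b)=\frac{\Pr_h[h(x_i)=b_i\text{ for all }i]}{\pi_{b_1}\cdots\pi_{b_k}}=\E_h\prod_{i=1}^k\big(1+\psi_{b_i}(h(x_i))\big).$$
The sample is shattered exactly when $f$ is positive everywhere.
The base $\lambda$ comes from the following estimate.

\begin{claim}\label{clm:start}
If $\cH$ is $N$-spread and $N\ge4k^2\rho^k$, then $\E\|f-1\|_*^2\le4\lambda^k/N$.
\end{claim}
\begin{proof}
Let $v(h)=\E_x\E_{b\sim\pi}\psi_b(h(x))^2=\E_x[1/\pi_{h(x)}]-1$, so that $0\le v\le\rho$.
We first show that
\begin{equation}\label{eq:v}
\E_hv(h)^t\le4(Q-1)^t\qquad\text{for }0\le t\le k.
\end{equation}
For uniform $\pi$ this is immediate, since $v=Q-1$.
In general $v=Q-1+\sum_a\varphi_a$, where $\varphi_a(h)=\E_x\psi_a(h(x))$.
Jensen's inequality and \eqref{eq:spread} give $\|\varphi_a\|^4\le\|\varphi_a\|^2/N$, and so $\|v-(Q-1)\|\le Q/\sqrt N$.
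Therefore $v\le(1+1/k)(Q-1)$ outside a fraction $4k^2/N\le\rho^{-k}$ of the hypotheses.
Thus $\E v^t\le e(Q-1)^t+1$, which implies \eqref{eq:v}.

We have $f^{=\emptyset}=1$ and $f^{=A}(b)=\E_h\prod_{i\in A}\psi_{b_i}(h(x_i))$.
For nonempty $A$, apply \eqref{eq:spread} to one example $x_i$ with $i\in A$, and then average over $b$ and the other examples.
This gives
\begin{equation}\label{eq:level}
\E\,\E_b\big(f^{=A}(b)\big)^2\le\frac{\E_hv(h)^{|A|-1}}N\le\frac{4(Q-1)^{|A|}}N .
\end{equation}
Multiply by $\rho^{|A|}$ and sum over $A$.
\end{proof}

\section{Graphs without Long Staircases}\label{sec:staircases}
In this section we prove a combinatorial claim that does not involve hypotheses.
Let $B$ be a set of size $m$, and let $\cG$ be a simple graph whose vertices are the subsets of $B$.

\begin{definition}[staircase]
A \emph{staircase} of length $\ell$ in $\cG$ is a sequence of ordered pairs $(A_1,A_1'),\dots,(A_\ell,A_\ell')$ of adjacent vertices such that each $A_t$ has an element outside $A_t'\cup\bigcup_{t'<t}(A_{t'}\cup A_{t'}')$.
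\end{definition}

Write $\Phi(m,\ell)=\sum_{i=0}^{\ell}\binom mi$.
The proof below adapts the induction behind the lemma of \citet{sauer72} and \citet{shelah72}, with the number of colors in place of the number of sets.

\begin{claim}\label{clm:color}
If $\cG$ has no staircase of length $\ell+1$, then it can be properly colored with $\Phi(m,\ell)$ colors.
\end{claim}
\begin{proof}
If $m=0$ there is one vertex.
If $\ell=0$ there are no edges, because any edge, suitably ordered, is a staircase.
Otherwise fix $i\in B$.
Let $\cG_0$ and $\cG_1$ be the subgraphs induced on the sets that avoid $i$ and on the sets that contain $i$.
View both as graphs on the subsets of $B\setminus\{i\}$.
A staircase in either of them is a staircase in $\cG$, so by induction each can be colored with $\Phi(m-1,\ell)$ colors.

If no edge joins $\cG_0$ to $\cG_1$, we use the same colors for both.
If some edge does, then it extends every staircase of $\cG_0$, with $i$ as the new element.
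In that case $\cG_0$ has no staircase of length $\ell$, and disjoint palettes use at most $\Phi(m-1,\ell-1)+\Phi(m-1,\ell)=\Phi(m,\ell)$ colors.
\end{proof}

\section{Mixing Classes Shatter Random Samples}\label{sec:main}
In this section we prove Theorem~\ref{thm:lower} in a stronger form: every labeling is realized by almost exactly its expected share of the hypotheses.

\begin{theorem}\label{thm:uniform}
There is a constant $C_0$, depending only on $P$, with the following property.
Let $\cH$ be $N$-spread, let $n=\log N\ge2$ and $k\ge1$, and put $\Delta=n-k\log\lambda$.
Suppose that $\Delta\ge C_0\log n$ if $Q\ge3$, and that $\Delta\ge C_0\sqrt n$ if $Q=2$.
Then, with probability at least $1-2^{-\Delta/2}$,
$$|f(b)-1|\le2^{-\Delta/16}\qquad\text{for all }b\in[Q]^k.$$
\end{theorem}

By Claim~\ref{clm:start} the weighted norm of $f-1$ is small.
We fix the labels one block at a time and track the weighted norm in the remaining coordinates.
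Fixing a block of $m$ labels leaves a sum of $2^m$ vectors, one for each subset of the block.
If these vectors were orthogonal, the norm would not grow.
Two of them are unlikely to be correlated when one of the two involves an example that has not yet been exposed.
A long staircase of correlated pairs is therefore so unlikely that we can exclude it for all labelings at once.
Claim~\ref{clm:color} then splits the vectors into a few nearly orthogonal families.

\subsection{Fixing One Block of Labels}
We keep the assumptions of Theorem~\ref{thm:uniform}.
For $0\le j\le k$ define
$$V_j=\max_{c\in[Q]^j}\|f(c,\cdot)-1\|_*,\qquad r_j=\log\frac N{P^j\rho^{k-j}},$$
where the norm is taken over the last $k-j$ coordinates.
Then $V_0=\|f-1\|_*$ and $V_k=\max_b|f(b)-1|$.
Since $\rho\le P\le\lambda$, we have $r_j\ge\Delta$.
Let $F=\max_bf(b)$.
As $f$ has mean $1$, we have $1\le F\le1+V_k$.

\begin{claim}\label{clm:block}
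Let $r=r_j$ and $\ell=\lfloor6n/r\rfloor$.
Suppose that $1\le m\le k-j$ and $(4P)^m\le2^{r/8}$.
Then, with probability at least $1-2^{-n}$,
$$V_{j+m}\le\sqrt{\Phi(m,\ell)}\,\Big(V_j+2^{-r/8}\sqrt F\Big).$$
\end{claim}
\begin{proof}
Let $B=\{j+1,\dots,j+m\}$ and $R=\{j+m+1,\dots,k\}$.
Fix $c\in[Q]^j$ and $u\in[Q]^B$, and put
$$w(h)=\prod_{i\le j}\big(1+\psi_{c_i}(h(x_i))\big)\in[0,P^j].$$
For $A\subseteq B$ define a function of $y\in[Q]^R$ by
$$g_A^u(y)=\E_h\Big[w(h)\prod_{i\in A}\psi_{u_i}(h(x_i))\prod_{i\in R}\big(1+\psi_{y_i}(h(x_i))\big)\Big]-\one[A=\emptyset].$$
We usually omit the superscript.
Expanding the product over $B$ gives $f(c,u,\cdot)-1=\sum_Ag_A$.
Among the examples of the block, $g_A$ depends only on those indexed by $A$.

\emph{Norms.}
As a function of $u$, the vector $g_A^u$ depends only on the coordinates in $A$ and has mean zero in each.
By \eqref{eq:reproduce},
$g_A^u=\E_{u'}\big[g_A^{u'}\prod_{i\in A}\psi_{u_i}(u_i')\big]$.
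Cauchy--Schwarz and \eqref{eq:psi} now give
\begin{equation}\label{eq:diag}
\sum_A\|g_A^u\|_*^2\le\sum_A\rho^{|A|}\,\E_{u'}\|g_A^{u'}\|_*^2=\|f(c,\cdot)-1\|_*^2\le V_j^2 .
\end{equation}

\emph{Inner products.}
Let $F_0=\max_y(1+g_\emptyset(y))$.
This number does not depend on the examples of the block.
It is at most $F$, since $1+g_\emptyset(y)=\E_{u'}f(c,u',y)$.
Suppose that $i\in A\setminus A'$, and let $h_R$ denote the vector of labels that $h$ gives to the examples indexed by $R$.
Applying \eqref{eq:reproduce} in each coordinate of $R$, we get
$$\langle g_A,g_{A'}\rangle_*=\E_h\big[\varphi(h)\,\psi_{u_i}(h(x_i))\big],$$
where
$$\varphi(h)=w(h)\,(Kg_{A'})(h_R)\prod_{l\in A\setminus\{i\}}\psi_{u_l}(h(x_l))$$
does not depend on $x_i$.
By \eqref{eq:psi}, \eqref{eq:reproduce} and \eqref{eq:K},
\begin{align*}
\|\varphi\|^2&\le P^j\rho^{2m}\,\E_h\big[w(h)\,(Kg_{A'})(h_R)^2\big]\\
&=P^j\rho^{2m}\,\E_y\big[(1+g_\emptyset(y))\,(Kg_{A'})(y)^2\big]
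\le P^j\rho^{k-j+m}F_0\,\|g_{A'}\|_*^2 .
\end{align*}
So, whatever the other examples are, \eqref{eq:spread} gives
\begin{equation}\label{eq:offdiag}
\E_{x_i}\langle g_A,g_{A'}\rangle_*^2\le2^{-r}\rho^mF_0\,\|g_{A'}\|_*^2 .
\end{equation}

\emph{Staircases.}
Let $\cG_{c,u}$ be the graph that joins distinct sets $A,A'\subseteq B$ when
$$\langle g_A,g_{A'}\rangle_*^2>2^{-r/2}F_0\max\big\{\|g_A\|_*^2,\|g_{A'}\|_*^2\big\}.$$
This event is determined by the examples indexed by $A\cup A'$ and those outside the block.
Suppose that $i\in A\setminus A'$ and condition on all examples except $x_i$.
This fixes $F_0$ and $g_{A'}$, so by \eqref{eq:offdiag} and Markov's inequality the edge is present with probability at most $2^{-r/2}\rho^m$.

Now fix a sequence of $\ell+1$ pairs of sets that would form a staircase if all of them were edges.
The $t$-th pair has an index $i\in A_t\setminus A_t'$ such that none of the earlier edge events depends on $x_i$.
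Removing the pairs from last to first, we see that all of them are edges with probability at most $(2^{-r/2}\rho^m)^{\ell+1}$.
There are at most $4^{m(\ell+1)}$ sequences, and at most $Q^k\le2^n$ choices of $(c,u)$.
Hence the probability that some $\cG_{c,u}$ has a staircase of length $\ell+1$ is at most
$$2^n\big((4\rho)^m2^{-r/2}\big)^{\ell+1}\le2^{\,n-3r(\ell+1)/8}\le2^{-n}.$$

\emph{Coloring.}
Suppose that no such staircase exists, and take any $(c,u)$.
By Claim~\ref{clm:color}, the subsets of $B$ split into at most $\Phi(m,\ell)$ independent sets of $\cG_{c,u}$.
Apply Cauchy--Schwarz across these sets and expand the square within each one.
There are at most $4^m$ cross terms, and all come from non-adjacent pairs.
With \eqref{eq:diag} we obtain
$$\Big\|\sum_Ag_A\Big\|_*^2\le\Phi(m,\ell)\Big(V_j^2+4^m2^{-r/4}\sqrt F\,V_j\Big)\le\Phi(m,\ell)\Big(V_j+2^{-r/8}\sqrt F\Big)^2 .$$
Taking the maximum over $(c,u)$ proves the claim.
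\end{proof}

\subsection{Fixing All the Labels}
\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
All implied constants depend only on $P$, and we take $C_0$ large in terms of them.
In both cases of the theorem $\Delta\ge\frac12C_0\log n$, and also $k\le n$ and $\Delta\le n$.

Put $\beta=1/(8\log(4P))$.
Starting from $j=0$, we cut $\{1,\dots,k\}$ into consecutive blocks, giving the block after position $j$ the size
$$m=\min\{\lfloor\beta r_j\rfloor,\;k-j\}.$$
Since $r_j\ge\Delta$ is large, every block is nonempty and every block but the last has $m\ge\beta r_j/2$.
Claim~\ref{clm:block} applies to each block.
Let $\Lambda$ be the product of the numbers $\Phi(m,\ell)$ over the blocks.
We claim that
\begin{equation}\label{eq:Lambda}
\log\Lambda\le\Delta/16 .
\end{equation}

Suppose first that $Q\ge3$.
Then $P\ge3$ and $\lambda\ge2P-1\ge5P/3$.
Since $k\le n/\log\lambda$, we get
$$r_j\ge n-k\log P\ge\alpha n,\qquad\text{where }\alpha=1-\frac{\log P}{\log(5P/3)}>0 .$$
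So there are $O(1)$ blocks, and each has $\ell\le6/\alpha$.
As $\Phi(m,\ell)\le(n+1)^\ell$, we have $\log\Lambda=O(\log n)$, and \eqref{eq:Lambda} follows.

Suppose next that $Q=2$.
Then $\lambda=P$ and $r_j=\Delta+(k-j)\log(P/\rho)$.
For the block after position $j$, put $\tau=r_j/\sqrt n\ge1$.
We use the bound $\Phi(m,\ell)\le z^{-\ell}(1+z)^m$, valid for $0<z\le1$, with $z=\tau^{-2}$.
Since $\ell\le6\sqrt n/\tau$ and $m\le\tau\sqrt n$,
$$\ln\Phi(m,\ell)\le\sqrt n\cdot\frac{12\ln\tau+1}\tau\le13\sqrt{n/\tau}.$$
From one block to the next, $\tau$ is multiplied by at most $1-\frac\beta2\log(P/\rho)<1$.
The bounds therefore sum to $\log\Lambda=O(\sqrt n)$, and \eqref{eq:Lambda} follows again.

Claim~\ref{clm:start} applies because $N=2^\Delta\lambda^k\ge4k^2\rho^k$.
By Markov's inequality, $V_0\le2^{-\Delta/8}$ except with probability $4\cdot2^{-3\Delta/4}$.
Thus, except with probability
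$$4\cdot2^{-3\Delta/4}+n2^{-n}\le2^{-\Delta/2},$$
this bound holds together with the conclusion of Claim~\ref{clm:block} for every block.
Chaining these inequalities and using $1\le F\le1+V_k$, we get
$$V_k\le\sqrt\Lambda\,\Big(V_0+n2^{-\Delta/8}\sqrt F\Big)\le\eta\,(1+V_k),\qquad\text{where }\eta=(n+1)2^{-3\Delta/32}.$$
For large $C_0$ we have $\eta\le\frac12\cdot2^{-\Delta/16}$.
Hence $V_k\le2\eta\le2^{-\Delta/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Claim~\ref{clm:spread}, the class is $N$-spread with $n=\log N=2\log M-2\log(6P\ln M)$.
Recall that $\log\lambda\ge1$.
If $C$ is large enough, the assumed bound on $k$ therefore implies the assumption on $\Delta$ in Theorem~\ref{thm:uniform}, and it also gives $\Delta\ge2\log\log M$.
So $f$ is positive everywhere with probability at least $1-1/\log M$.
\end{proof}

\subsection{Random Labels and Hashing}
We record two consequences for equally frequent labels.

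First, fitting random labels and fitting all labels have different thresholds.
For uniform $\pi$, inequality \eqref{eq:level} holds for every $k$.
Summing it without weights shows that the expected fraction of unrealized labelings is at most $4Q^k/N$.
So every mixing class fits \emph{random} labels, as in the test of \citet{zhang17}, on $(1-o(1))\log_Q|\cH|$ random examples.
By Theorem~\ref{thm:examples}, this can exceed the size of the largest shattered set by a factor that tends to $2$ as $Q$ grows.

Second, think of $\cH$ as a set of keys and of $\cX$ as a pairwise independent family of hash functions into $[Q]$.
Expanding the square shows that \eqref{eq:spread} holds with $N=|\cH|/(Q-1)$.
By Theorem~\ref{thm:uniform}, concatenating $k$ independent functions from the family loads all $Q^k$ buckets almost equally once $|\cH|\ge((Q-1)^2+1)^{(1+\epsilon)k}$, for any fixed $\epsilon>0$ and large $k$.
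This is the type of guarantee that \citet{dd24} prove, with far fewer keys, for linear maps.
They also observe that it fails for some universal families.
Theorem~\ref{thm:examples}(a) shows that concatenation can need about $(Q-1)^{2k}$ keys, already for $Q=3$.

\section{Conclusions and Open Problems}\label{sec:conclusions}
We bounded from both sides the number of examples that mixing forces a class to shatter.
For two labels, the base $1/p$ is exact whenever $1/p$ is a prime power.
For three or more equally frequent labels, a mixing class can shatter markedly smaller random samples than a random class of the same size.

Three questions remain open.
The first is to close the gap between $(Q-1)^2$ and $(Q-1)^2+1$; the smallest case is $4\le\gamma(3)\le5$.
The second concerns $Q=3$ and $Q=4$, where our constructions beat the counting bound only on random samples.
We do not know whether every such mixing class shatters \emph{some} set of size $(1-o(1))\log_Q|\cH|$.
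The third is whether the base $1/p$ for two labels remains optimal when $1/p$ is not a prime power, for instance when $p=2/5$.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1999)]{admpt99}
N.~Alon, M.~Dietzfelbinger, P.~B. Miltersen, E.~Petrank, and G.~Tardos.
Linear hash functions. \emph{Journal of the ACM}, 46(5), 1999.

\bibitem[Alon et~al.(2017)]{amy17}
N.~Alon, S.~Moran, and A.~Yehudayoff.
Sign rank versus Vapnik--Chervonenkis dimension. \emph{Sbornik: Mathematics}, 208(12), 2017.

\bibitem[Bilu and Linial(2006)]{bl06}
Y.~Bilu and N.~Linial.
Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26(5), 2006.

\bibitem[Bollob\'as and Nikiforov(2004)]{bn04}
B.~Bollob\'as and V.~Nikiforov.
Hermitian matrices and graphs: singular values and discrepancy. \emph{Discrete Mathematics}, 285, 2004.

\bibitem[Dhar and Dvir(2024)]{dd24}
M.~Dhar and Z.~Dvir.
Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds. \emph{TheoretiCS}, 2024. arXiv:2204.01665.

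\bibitem[Efron and Stein(1981)]{es81}
B.~Efron and C.~Stein.
The jackknife estimate of variance. \emph{Annals of Statistics}, 9(3), 1981.

\bibitem[Garg et~al.(2018)]{grt18}
S.~Garg, R.~Raz, and A.~Tal.
Extractor-based time-space lower bounds for learning. In \emph{STOC}, 2018.

\bibitem[Gottlieb et~al.(2012)]{gkm12}
L.-A. Gottlieb, A.~Kontorovich, and E.~Mossel.
VC bounds on the cardinality of nearly orthogonal function classes. \emph{Discrete Mathematics}, 312, 2012. arXiv:1007.4915.

\bibitem[Impagliazzo et~al.(1989)]{ill89}
R.~Impagliazzo, L.~A. Levin, and M.~Luby.
Pseudo-random generation from one-way functions. In \emph{STOC}, 1989.

\bibitem[Jaber et~al.(2025)]{jkz25}
M.~Jaber, V.~M. Kumar, and D.~Zuckerman.
Linear hashing is optimal. arXiv:2505.14061, 2025.

\bibitem[McDonald et~al.(2022)]{msw22}
B.~McDonald, A.~Sahay, and E.~L. Wyman.
The VC dimension of quadratic residues in finite fields. arXiv:2210.03789, 2022.

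\bibitem[Moshkovitz and Moshkovitz(2017)]{mm17}
D.~Moshkovitz and M.~Moshkovitz.
Mixing implies lower bounds for space bounded learning. In \emph{COLT}, 2017.

\bibitem[Moshkovitz and Tishby(2017)]{mt17}
M.~Moshkovitz and N.~Tishby.
Mixing complexity and its applications to neural networks. arXiv:1703.00729, 2017.

\bibitem[Raz(2017)]{raz17}
R.~Raz.
A time-space lower bound for a large class of learning problems. In \emph{FOCS}, 2017.

\bibitem[Sauer(1972)]{sauer72}
N.~Sauer.
On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13, 1972.

\bibitem[Shelah(1972)]{shelah72}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific Journal of Mathematics}, 41, 1972.

\bibitem[Zhang et~al.(2017)]{zhang17}
C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals.
Understanding deep learning requires rethinking generalization. In \emph{ICLR}, 2017.

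\end{thebibliography}

\end{document}
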